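\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label={\roman*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ql}{\underline{q}}

\begin{document}
\title{Contract Design under Costly Sequential Information Acquisition:\\ the Asymptotic Optimality of Trial Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
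A buyer chooses between a known product and a new one whose value is either high or low. She can pay to learn about the new product before buying it, learns faster once she uses it, and may return it. Xu, Zariphopoulou and Zhang solved her problem for a given constant exchange fee. We ask which terms the seller should offer. Both parties are risk neutral, and the seller may commit to any incentive compatible standing offer, including menus, lotteries and payments that depend on the buyer's reports.

We answer this question to leading order as the ratio $\eps$ of the discount rate to the speed of post-purchase learning tends to zero, for every L\'evy signal without conclusive news. Let $I$ be the Chernoff information of the signal. The seller's smallest shortfall from the first best is asymptotic to an explicit multiple of $\eps\log(1/\eps)/I$ if the buyer's prior is private, and of the square of this quantity if the prior is known. A single contract attains it: an entry fee, a trial period priced almost at the low value, and then a subscription priced almost at the high value. The lower bound rests on showing that every contract under which good products are rarely returned contains such a trial. For Gaussian signals, constant exchange fees lose at least order $\eps^{1/2}$ and $\eps^{2/3}$ in the two cases, and the first-order approach to dynamic mechanism design understates the information rent at leading order.
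\end{abstract}

\section{Introduction}
This paper studies the design of reversible purchases. In the model of Xu, Zariphopoulou and Zhang \cite{XZZ}, a decision maker (DM) explores a new product through a coarse signal, may buy it, and then observes a finer signal and may return it for a fixed fee. We let the seller choose the terms.

\paragraph{Motivation.} The authors of \cite{XZZ} stress that a developer of a new technology needs to know what an option to revert achieves. Among their open directions are fees that depend on the duration of use and on the price. The seller's difficulty is the following. A pessimistic customer should usually keep experimenting, since a good product is valuable for a long time. If the seller is to collect this value, the customer has little stake in the experiment and continues only when it is cheap. An optimistic customer can then pose as a pessimist. We determine what this conflict costs and which contract resolves it best.

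\paragraph{Modeling framework.} We keep the two quality levels and the two informational regimes of \cite{XZZ}. The second signal may be any L\'evy process that never reveals the quality with certainty. The seller observes neither signal and posts a contract that the DM may accept whenever she wishes. We work in the regime of accurate post-purchase information, which for Gaussian signals is the limit $\widetilde\sigma\downarrow0$ of \cite[Section 4.2]{XZZ}.

\paragraph{Technical contribution.} The main task is to bound the profit of \emph{all} dynamic contracts. The usual tool, an envelope formula for small misreports, gives the wrong constant here (Proposition \ref{prop:foa}). We use large misreports, in which the DM fabricates whole stretches of her signal. They imply that the expected payment for a bad product is a martingale that can hardly move while the reported belief is low. The belief about a good product stays low for $n$ periods with probability about $e^{-In}$, where $I$ is the Chernoff information. The seller must therefore either lose good products with this probability or give away $n$ periods of use.

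\paragraph{Related Literature.} Matthews and Persico \cite{MP} design refunds when the buyer can learn her value at a fixed cost before purchase and learns it at once afterwards. Lyu \cite{Lyu} has gradual learning in both regimes through conclusive good news, and optimizes over a price and a stochastic return policy. Gan and Wu \cite{GW} derive trials from the signaling motives of an informed seller, again with conclusive news. Chawla et al.\ \cite{CDKS} show that free trials earn a constant fraction of the surplus when values follow a martingale. Fudenberg and He \cite{FH} study membership fees and usage prices that minimize regret against a patient learner.

With a private prior, ours is a sequential screening problem \cite{CL} in which the buyer faces a L\'evy bandit \cite{BH,CS}. The standard solutions of such problems \cite{ES,KLN,PST,BS15} require the first-order approach to be valid, and it often is not \cite{BL}. Rents created by the option to delay contracting appear in \cite{BS22}. To our knowledge, neither an optimal contract nor the optimal rate of surplus extraction was known for a binary quality learned from inconclusive signals.

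Ranking contracts by their rate of convergence to the first best follows Frick, Iijima and Ishii \cite{FII}, who study moral hazard with data observed by the principal. The exponent $I$ and the exponential change of measure are classical \cite{Ch}; see \cite{MS} for their role in the demand for information. Our backward construction of charges that implement a threshold is that of Kruse and Strack \cite{KS}.

\paragraph{Our Contributions.} All results are for two quality levels and inconclusive L\'evy signals (Assumption \ref{ass}). Write $L=\log(1/\eps)$.
\begin{enumerate}
\item At every speed of learning, a contract under which good products are rarely returned contains an almost free trial (Theorem \ref{thm:hidden}). Here ``free'' means priced at what a bad product is worth relative to the known one.
\item As $\eps\downarrow0$, we find the optimal shortfall from the first best with its exact constant. An entry fee and a trial of length $L/I$ (private prior) or $2L/I$ (known prior), followed by a subscription, attain it (Theorem \ref{thm:main}). Menus, lotteries and reports add nothing at leading order.
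\item For Gaussian signals, the constant fee of \cite{XZZ} is worse by a power of $\eps$, even if a menu of prices and fees is offered (Proposition \ref{prop:const}).
\end{enumerate}

Section \ref{sec:model} sets up the model and the efficient benchmark. Section \ref{sec:nested} treats the post-purchase problem and Section \ref{sec:general} the full one. Section \ref{sec:gauss} contains the Gaussian comparisons, and Section \ref{sec:concl} lists what remains open.

\section{The contracting model under costly sequential information}\label{sec:model}
The DM and the seller are risk neutral and discount at rate $\rho>0$. Product $A$ has known value $\mu>0$. The seller's product $B$ has value $\Theta\in\{l,h\}$, unknown to both. We choose the unit of money so that $h-l=1$, and put $\vartheta:=\Theta-l\in\{0,1\}$. While the DM holds $B$, she receives the flow $\rho\Theta$ and the seller bears the flow cost $\rho c$. When she declines or returns $B$, she receives $\mu$. Let $\hat p:=\mu+c-l$. The setting of \cite{XZZ} has $c=0$.

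Before her first choice, the DM may observe a Brownian signal with drift $\Theta$ and volatility $\sigma>0$ at cost rate $C(q_t)$. Her belief that $\vartheta=1$ then solves
\[
dq_t=\sqrt{\Sigma(q_t)}\,dZ_t,\qquad \Sigma(q):=q^2(1-q)^2/\sigma^2,
\]
with $Z$ a Brownian motion. We write $\E^q$ for expectation given $q_0=q$. The prior $q_0$ is observed by the DM and has a law $\nu$ on $(0,1)$, known to the seller.

After purchase, her only information is a private signal $Y$, with filtration $(\F_t)$ and law $\PP_\vartheta$. It runs at speed $\rho/\eps$. We measure post-purchase time on the clock of $Y$, so that the discount rate becomes $\eps$. Let $\PP_p:=p\PP_1+(1-p)\PP_0$, understood as the joint law of $(\vartheta,Y)$.

\begin{assumption}\label{ass}
i) $0<\hat p<1$, and $C$ is continuous and positive on $[0,1]$.

ii) $Y$ is a finite-dimensional L\'evy process under $\PP_0$ and $\PP_1$. These laws are distinct, and are equivalent on every $\F_t$, $t<\infty$.
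\end{assumption}

The log-likelihood ratio $X_t:=\log(d\PP_1/d\PP_0)|_{\F_t}$ is then a L\'evy process under both laws \cite[Section 33]{Sato}. If the DM buys at belief $q$, her later belief is $p_t=qe^{X_t}/(qe^{X_t}+1-q)$. The function $\Psi(r):=-\log\E_0[e^{rX_1}]$ is continuous and strictly concave on $[0,1]$, smooth inside, and zero at both ends. The \emph{Chernoff information} is
\[
I:=\max_{r\in[0,1]}\Psi(r)=\Psi(r_*)>0,\qquad r_*\in(0,1).
\]

\noindent\textbf{Examples}: i) The Gaussian signal of \cite{XZZ} with volatility $\widetilde\sigma$ becomes, after rescaling, a standard Brownian motion with drift $\vartheta$. Here $\eps=\rho\widetilde\sigma^2$ and $I=1/8$.

ii) If failures arrive at distinct rates $\lambda_0,\lambda_1>0$, then $\Psi(r)=r\lambda_1+(1-r)\lambda_0-\lambda_1^r\lambda_0^{1-r}$.

\medskip
Throughout, $L:=\log(1/\eps)$, and $K$ is a positive constant that may change from line to line. It may depend on the model and on fixed compact subsets of $(0,1)$, but not on $\eps$ or on the contract. Except in Lemma \ref{lem:N} and Theorem \ref{thm:hidden}, $\eps$ is taken sufficiently small.

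\subsection{Contracts and the nested problem}
A \emph{plan} is a pair $(a,\Pi)$ of functionals of a reported signal path. The process $a$ is adapted, right-continuous, non-increasing and $[0,1]$-valued, and $a_t$ is the probability that the DM still holds $B$ at time $t$. Using an independent uniform variable, we represent it by a randomized return time $\xi$ with $\PP(\xi>t\mid Y)=a_t$. The discounted use is
\[
\alpha:=\int_0^\infty\eps e^{-\eps t}a_t\,dt\in[0,1].
\]
The \emph{net payment} $\Pi$ is the present value of all transfers to the seller plus $(\mu-l)\alpha$. It is assumed integrable under $\PP_0$ and $\PP_1$. The DM gains $\vartheta\alpha-\Pi$ relative to product $A$, and the seller earns $\Pi-\hat p\alpha$. All charges below are net, so a zero charge leaves the holder of a bad product indifferent to switching.

A \emph{report} is a process $\widehat Y$, adapted to $Y$ and to private randomization, whose law is at most a constant multiple of $\PP_0+\PP_1$. Restricting the reports in this way only enlarges the following class.

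\begin{definition}
A \emph{contract} is a measurable family of plans $(a^q,\Pi^q)_{q\in(0,1)}$ that is incentive compatible: for all $q,q'$ and all reports $\widehat Y$,
\[
U(q):=\E_q\big[\vartheta\alpha^q(Y)-\Pi^q(Y)\big]\ \ge\ \E_q\big[\vartheta\alpha^{q'}(\widehat Y)-\Pi^{q'}(\widehat Y)\big].
\]
\end{definition}

This covers menus, lotteries and messages by the revelation principle \cite{My}: one composes the seller's rules with the DM's optimal strategy and averages over the lotteries. We drop the superscript $q$ when no confusion arises. The \emph{marginal rent} is
\[
s(q):=\E_1[\alpha-\Pi]+\E_0[\Pi],\qquad\text{so that}\qquad U(q)=q\,s(q)-\E_0[\Pi].
\]
Reporting an independent path of law $\PP_0$, or of law $\PP_1$, shows that $\E_0[\alpha]\le s(q)\le\E_1[\alpha]$. Choosing the plan of another belief shows that
\begin{equation}\label{eq:sub}
U(p)\ge U(q)+s(q)(p-q).
\end{equation}
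Thus $U$ extends to a convex, non-decreasing, Lipschitz function on $[0,1]$.

The offer stands, so the DM first solves the outer problem of \cite{XZZ} with obstacle $\mu+U^+$. With $\bar C:=C+\rho\mu$, her value in excess of $\mu$ is
\[
v(q):=\sup_\tau\E^q\Big[e^{-\rho\tau}U^+(q_\tau)-\int_0^\tau e^{-\rho t}\bar C(q_t)\,dt\Big].
\]
We use the following standard facts \cite{DK,PS}. The function $v$ is continuous and equals $U^+$ at $0$ and $1$. The first entry time into $\{v=U^+\}$ is optimal, and every optimal time stops in this set. On its complement, $v$ is $\mathcal C^2$ and $\frac12\Sigma v''=\rho v+\bar C$. In particular, purchases occur in $\mathcal B:=\{v=U\}$, where $U\ge0$.

The efficient surplus after purchase, and the \emph{loss} of the plan for belief $q$, are
\[
S(q):=\sup_a\E_q[(\vartheta-\hat p)\alpha],\qquad \Lambda(q):=S(q)-\E_q[(\vartheta-\hat p)\alpha^q].
\]
The first-best surplus $\bar S$ is defined like $v$, with $S$ in place of $U^+$. Given a contract and an optimal response of the DM, the seller's \emph{shortfall} is the first-best surplus minus his profit,
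\begin{equation}\label{eq:G}
\G(q):=\bar S(q)-\E^q\big[e^{-\rho\tau}(S-\Lambda-U)(q_\tau);\ B\text{ is bought}\big]\ \ge\ v(q)\ \ge\ 0 .
\end{equation}
The first inequality holds because the two parties' gains add up to at most $\bar S(q)$. The seller's problem is
\[
\G^*:=\inf\int\G\,d\nu,
\]
where the infimum is over all contracts and optimal responses.

\subsection{The efficient benchmark}
For $d\ge1$, let $\zeta_d$ be the first integer $i$ with $X_i\le-d$. A change of measure gives $\PP_1(\zeta_d<\infty)\le e^{-d}$. Markov's inequality for $e^{r_*X_t}$ gives
\begin{equation}\label{eq:tail}
\PP_0(X_t>-d)\le e^{d-It},\qquad t\ge0,
\end{equation}
and hence $\E_0[\zeta_d]\le K_0d$ for a constant $K_0$. Therefore, for $p,\pi\in[0,1]$,
\begin{equation}\label{eq:test}
\E_p\big[(\vartheta-\pi)(1-e^{-\eps\zeta_d})\big]\ge p(1-\pi)(1-e^{-d})-(1-p)K_0\eps d .
\end{equation}
Put $K_1:=4K_0/(1-\hat p)$. We call the multiples of $\Delta:=1/\lceil1/\eps\rceil$ \emph{billing dates}.

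\begin{lemma}\label{lem:eff}
The following assertions hold:
\begin{enumerate}
\item $p(1-\hat p)-K\eps L\le S(p)\le\bar S(p)\le p(1-\hat p)$ on $[0,1]$.
\item Every plan satisfies $\Lambda(q)\ge\frac14(1-\hat p)\,q\,\E_1[e^{-\eps\xi};\ p_\xi\ge K_1\eps]$.
\item There is $b\in(0,K_1\eps]$ such that, from any belief $p$, returning at the first billing date $\xi^p$ with $p_t\le b$ has loss at most $\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The upper bound is the surplus under full information. For the lower bound, take $\pi=\hat p$ and $d=L$ in \eqref{eq:test}.

ii) On $\{\xi<\infty,\ p_\xi\ge K_1\eps\}$, postpone the return by a fresh copy of $\zeta_1$. By \eqref{eq:test} and the strong Markov property, the conditional surplus rises by at least $\frac14(1-\hat p)p_\xi e^{-\eps\xi}$. Taking $\E_q$ and using Bayes' rule gives the claim.

iii) Postponing a return to the next billing date changes $\alpha$ by at most $\eps\Delta\le\eps^2$. Let $S^\Delta$ be the optimal surplus when returns occur only at billing dates. It is convex and non-negative, vanishes at $0$, and is positive on $[K_1\eps,1]$ by \eqref{eq:test}. Its zero set is thus an interval $[0,b]$, and the first entry into it is optimal in this discounted discrete-time problem. Finally, $b>0$, since never returning yields $p-\hat p<0$ for small $p$.
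\end{proof}

The next result shows that the seller gains almost nothing from exploration before purchase. Let $\beta:=\rho\sigma^2(1-\hat p)/4$.

\begin{lemma}\label{lem:delay}
Let $J\subset(0,1)$ be compact. There is $g_0>0$ such that, for all $q\in J$, $g\in[0,g_0]$ and stopping times $\tau$,
\[
\E^q\Big[e^{-\rho\tau}\big(S(q_\tau)+\beta(q_\tau-q)^2-g\big)^+\Big]\le S(q)-g+K\eps^2 .
\]
In particular, $\bar S\le S+K\eps^2$ on $J$.
\end{lemma}

\begin{proof}
Take a compact interval $J'\subset(0,1)$ with $J$ in its interior, and let $p':=\max J'$. Let $\ell(p)$ be the surplus of the rule $\xi^{p'}$ under $\PP_p$. It is affine in $p$. For $p\in J'$, the difference $\xi^{p'}-\xi^p$ is non-negative and at most a copy of $\zeta_d$, with $d$ depending only on $J'$. A later return lowers the surplus only if $\vartheta=0$. Hence $0\le S-\ell\le K\eps$ on $J'$. By Lemma \ref{lem:eff} i), the affine function $\ell(p)-p(1-\hat p)$ is $O(\eps L)$ on $J'$, and so on $[0,1]$. Thus $|S-\ell|\le K\eps L$ on $[0,1]$.

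By convexity, $(S-\ell)(p)-(S-\ell)(q)\le K\eps|p-q|$ for $p\in J'$. Outside $J'$, the distance $|p-q|$ is bounded below. In both cases,
\[
(S-\ell)(p)-(S-\ell)(q)\le\beta(p-q)^2+K\eps^2 .
\]
Consequently, $\varphi(p):=S(q)+\ell(p)-\ell(q)+2\beta(p-q)^2-g+K\eps^2$ satisfies
\[
\varphi(p)\ge S(p)+\beta(p-q)^2-g\ge\tfrac12p(1-\hat p).
\]
The last step uses Lemma \ref{lem:eff} i) and holds for small $g_0$, because $\frac12p(1-\hat p)+\beta(p-q)^2$ is bounded away from zero. It follows that $\frac12\Sigma\varphi''\le2\beta p/\sigma^2\le\rho\varphi$. So $e^{-\rho t}\varphi(q_t)$ is a non-negative supermartingale, and optional stopping concludes the proof.
\end{proof}

\section{The nested problem: every accurate contract contains a trial}\label{sec:nested}
Fix a contract and its plan $(a,\Pi)$ for a belief $q$. For integers $i\ge0$, define
\[
N_i:=U(q)+\E_0[\Pi\mid\F_i],\qquad x_i:=p_i/q .
\]
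Then $N$ is a $\PP_0$-martingale with $N_0=q\,s(q)$.

\begin{lemma}\label{lem:N}
For every $\eps>0$ and $i\ge0$, almost surely,
\begin{equation}\label{eq:N}
N_i\ge q\,\E_0[\alpha\mid\F_i]\ge0\qquad\text{and}\qquad N_{i+1}\ge(1-x_i)N_i .
\end{equation}
\end{lemma}

\begin{proof}
Let $u_0(i):=\E_0[-\Pi\mid\F_i]$ and $u_1(i):=\E_1[\alpha-\Pi\mid\F_i]$. The conditional payoff of a truthful DM is $w_i:=p_iu_1(i)+(1-p_i)u_0(i)$, and $w_0=U(q)$. We claim that, $\PP_0$-almost surely,
\begin{align}
p_i\alpha-\Pi&\le w_i,\label{eq:future}\\
qu_1(i)+(1-q)u_0(i)&\le U(q).\label{eq:past}
\end{align}

\emph{Fabricating the future.} Suppose that \eqref{eq:future} fails on an event $H$ with $\PP_0(H)>0$. For small $\delta>0$, the event $H':=\{\PP_0(H\mid\F_i)\ge\delta,\ X_i\le1/\delta\}$ has positive probability. Let the DM report truthfully, except that on $H'$ she draws the part of her report after time $i$ privately from $\PP_0(\cdot\mid\F_i,H)$. The bounds defining $H'$ make this an admissible report. Given $\F_i$, the draw is independent of $\vartheta$. Her conditional payoff on $H'$ is therefore $\E_0[p_i\alpha-\Pi\mid\F_i,H]>w_i$, contrary to incentive compatibility.

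\emph{Fabricating the past.} Suppose that \eqref{eq:past} fails on an event $H\in\F_i$ of positive probability. Shrinking $H$, we may assume that $X_i$ is bounded on it. Let the DM report on $[0,i]$ a private draw from $\PP_0(\cdot\mid H)$, and append her true increments $Y_t-Y_i$ afterwards. This is admissible. As $Y$ has independent increments in each state, her payoff is $\E_0[qu_1(i)+(1-q)u_0(i)\mid H]>U(q)$, again a contradiction.

Conditioning \eqref{eq:future} for time $0$ on $\F_i$ gives the first part of \eqref{eq:N}. Next, \eqref{eq:past} reads $q(u_1(i)-u_0(i))\le N_i$. Conditioning \eqref{eq:future} on $\F_{i+1}$ thus gives
\[
u_0(i+1)\le w_i=u_0(i)+p_i\big(u_1(i)-u_0(i)\big)\le u_0(i)+x_iN_i,
\]
which is the second part.
\end{proof}

\begin{theorem}\label{thm:hidden}
Let Assumption \ref{ass} hold, let $J\subset(0,1)$ be compact and let $\eta\in(0,1)$. There is $\kappa>0$, depending only on $J$, $\eta$ and the laws of $Y$, with the following property. Take any $\eps>0$, any contract, $q\in J$ and an integer $n\ge1$, and suppose that the plan for $q$ satisfies
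\begin{equation}\label{eq:acc}
\PP_1\big(\xi\le n,\ p_\xi\ge\kappa e^{-\eta In}\big)<\kappa e^{-(1+\eta)In}.
\end{equation}
Then there is an event $H$ with $\PP_0(H)>0$ such that
\begin{equation}\label{eq:H}
a_n\ge1-\eta\ \text{ on }H\qquad\text{and}\qquad\E_0[\Pi\mid H]\le\E_0[\Pi]+\eta\,q\,s(q).
\end{equation}
Moreover,
\begin{equation}\label{eq:slope}
s(q)\ge\frac{1-\eta}{1+\eta}\,\big(1-e^{-\eps n}\big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a law under which the belief falls slowly.} Choose $r\in(0,r_*)$ so close to $r_*$ that $m:=\Psi'(r)\in(0,\eta I/2]$. Let $\Q$ have density $e^{rX_t+\Psi(r)t}$ with respect to $\PP_0$ on $\F_t$. Under $\Q$, $X$ is a L\'evy process with mean $-mt$. By the strong law of large numbers, there is $z>0$ such that
\begin{equation}\label{eq:cone}
\Q\big(-z-2mt\le X_t\le z-mt/2\ \text{ for all }t\ge0\big)\ge3/4 .
\end{equation}

\emph{Step 2: $N$ rarely rises at low beliefs.} Let $D_i:=\{N_{i+1}>(1+\sqrt{x_i})N_i\}$. By Lemma \ref{lem:N}, the variable $N_{i+1}-(1-x_i)N_i$ is non-negative, and its conditional $\PP_0$-mean is $x_iN_i$. Markov's inequality gives $\PP_0(D_i\mid\F_i)\le\sqrt{x_i}$. (If $N_i=0$, then $N_{i+1}=0$ as well.) Since $\E_0[e^{X_1}]=1$, H\"older's inequality yields
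\begin{equation}\label{eq:holder}
\Q(D_i\mid\F_i)=e^{\Psi(r)}\,\E_0\big[e^{r(X_{i+1}-X_i)}\mathbf 1_{D_i}\mid\F_i\big]\le e^I x_i^{(1-r)/2}.
\end{equation}
Note that $x_i\le e^{X_i}/(1-\max J)$. Fix $M$ so large that the numbers $y_i:=e^{-M+z-mi/2}/(1-\max J)$ satisfy
\begin{equation}\label{eq:M}
\prod_{i\ge0}(1+\sqrt{y_i})\le1+\eta/3\qquad\text{and}\qquad e^I\sum_{i\ge0}y_i^{(1-r)/2}\le1/4 .
\end{equation}

\emph{Step 3: reaching a low belief.} By \eqref{eq:tail}, we can fix an integer $j$, and then $M'>0$, such that
\[
\PP_0\Big(X_j\le-M,\ \inf_{t\le j}X_t\ge-M'\Big)\ge1-\eta/8 .
\]
Let $G_0$ be the intersection of this event with $\{N_j\le(1+\eta/3)N_0\}$. The latter has $\PP_0$-probability at least $\eta/4$, by Markov's inequality. Hence $\PP_0(G_0)\ge\eta/8$.

\emph{Step 4: staying there.} Let $G\in\F_{j+n}$ be the event that $G_0$ occurs, that none of $D_j,\dots,D_{j+n-1}$ occurs, and that
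\[
-z-2mt\le X_{j+t}-X_j\le z-mt/2,\qquad 0\le t\le n .
\]
On $G_0$, these bounds imply $x_{j+i}\le y_i$ for $i\le n$. Thus \eqref{eq:cone}--\eqref{eq:M} give $\Q(G\mid\F_j)\ge\frac34-\frac14=\frac12$ on $G_0$. On $G$ we have
\begin{equation}\label{eq:onG}
N_{j+n}\le(1+\eta/3)^2N_0\le(1+\eta)\,q\,s(q),\qquad \inf_{t\le j+n}p_t\ge q\,e^{-M'-z}e^{-\eta In},
\end{equation}
where we used $p_t\ge q\min(1,e^{X_t})$ and $2m\le\eta I$. Changing measure,
\[
\PP_1(G)=\E_0\Big[\mathbf 1_{G_0}e^{X_j}\,\E^{\Q}\big[e^{(1-r)(X_{j+n}-X_j)-\Psi(r)n}\mathbf 1_G\mid\F_j\big]\Big]\ge\frac{\eta}{16}\,e^{-M'-z}e^{-(1+\eta)In}.
\]

\emph{Step 5: conclusion.} Put $\kappa:=\frac1{16}\eta^2e^{-M'-z}\min J$. None of the constants chosen above depends on $\eps$, $n$, $q$ or the contract. If $a_n<1-\eta$ almost surely on $G$, then the left side of \eqref{eq:acc} is at least $\eta\,\PP_1(G)\ge\kappa e^{-(1+\eta)In}$, which is excluded. So $H:=G\cap\{a_n\ge1-\eta\}\in\F_{j+n}$ has positive probability under both laws. The first bound in \eqref{eq:onG} gives \eqref{eq:H}. On $H$ we have $\alpha\ge(1-\eta)(1-e^{-\eps n})$, so \eqref{eq:N} and \eqref{eq:onG} give \eqref{eq:slope}.
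\end{proof}

\textit{Discussion:} Condition \eqref{eq:acc} holds, in particular, if a good product is returned by time $n$ with probability below $\kappa e^{-(1+\eta)In}$. By reporting a path drawn from $\PP_0(\cdot\mid H)$, the DM then keeps $B$ for $n$ periods with probability at least $1-\eta$. She pays hardly more than a truthful holder of a bad product does. The contract therefore offers a trial of length $n$, whether or not the seller intended one.

\begin{corollary}\label{cor}
Fix $k>0$ and a compact $J\subset(0,1)$. As $\eps\downarrow0$, uniformly over contracts and $q\in J$,
\[
\Lambda(q)\le\eps^kL^3\quad\Longrightarrow\quad s(q)\ge(1-o(1))\,\frac{k\eps L}{I}.
\]
\end{corollary}

\begin{proof}
Fix $\eta\in(0,1)$ with $\eta k\le1/2$, and let $n:=\lfloor(1-\eta)kL/I\rfloor$. For small $\eps$ we have $\kappa e^{-\eta In}\ge\kappa\sqrt\eps\ge K_1\eps$ and $e^{-\eps n}\ge1/2$. By Lemma \ref{lem:eff} ii), the left side of \eqref{eq:acc} is at most $K\eps^kL^3$. The right side is at least $\kappa\eps^{(1-\eta^2)k}$. Hence \eqref{eq:slope} holds for small $\eps$, and $\eta$ is arbitrary.
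\end{proof}

\section{The general model: optimal contracts for known and private priors}\label{sec:general}
Let $\omega:=1-e^{-\eps\Delta}$ be the discounted use in one billing period.

\begin{definition}
In a \emph{trial contract} of length $T$, the DM pays an entry fee $\phi$ at purchase. At each billing date $t$, she either returns $B$ at no cost or pays $f_t\ge0$ to keep it for one more period. The trial charges satisfy $\sum_{t<T}f_t\le K\eps^2L^2$, and $f_t=(1-\eps)\omega$ for $t\ge T$.
\end{definition}

For $T$ of order $L$, the average price per unit of use is $O(\eps L)$ during the trial and $1-\eps$ after it. Payments depend on the return time alone. In the language of \cite{XZZ}, a trial contract is a purchase price together with an exchange fee, or refund, that depends on the duration of use.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $\eps\downarrow0$ with all other inputs fixed.
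\begin{enumerate}
\item If the prior is known, $\nu=\delta_q$, then
\[
\G^*\sim\frac{q^2(1-q)^2}{\sigma^2\,(C(q)+\rho\mu)}\Big(\frac{\eps\log(1/\eps)}{I}\Big)^2 .
\]
\item If $\nu$ is not a point mass and $\ql:=\inf\operatorname{supp}\nu$, then
\[
\G^*\sim\frac{\eps\log(1/\eps)}{I}\int(q-\ql)\,\nu(dq).
\]
\end{enumerate}
These asymptotics are attained by a single trial contract, of length $\lceil2L/I\rceil$ in case i) and $\lceil L/I\rceil$ in case ii). If $\ql=0$, its entry fee is zero.
\end{theorem}

The proof occupies the next two subsections. We write $\ql=q$ in case i), and put
\[
\gamma(p):=\frac{\Sigma(p)}{4\bar C(p)} .
\]
The right side in i) equals $\gamma(q)(2\eps L/I)^2$.

\subsection{A lower bound for all contracts}

\begin{proposition}\label{prop:lower}
Let $J_0,J\subset(0,1)$ be compact intervals, with $J_0$ in the interior of $J$. Let $g_\eps,s_\eps>0$ tend to zero. Consider the contracts for which
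\begin{equation}\label{eq:front}
p\in J,\quad\Lambda(p)\le g_\eps\quad\Longrightarrow\quad s(p)\ge s_\eps .
\end{equation}
Uniformly over these contracts and the DM's optimal responses,
\begin{align}
\G(q)&\ge\min\Big\{g_\eps,\ (1-o(1))\,s_\eps^2\min_J\gamma\Big\}-K\eps^2,\qquad q\in J_0,\label{eq:low1}\\
\int\G\,d\nu&\ge\min\Big\{\nu(J_0)g_\eps-K\eps^2,\ s_\eps\int(q-\max J)^+\,\nu(dq)\Big\}.\label{eq:low2}
\end{align}
\end{proposition}

\begin{proof}
We first observe that, for small $g\ge0$,
\begin{equation}\label{eq:obs}
\Lambda+U\ge g\ \text{ on }\mathcal B\cap J\quad\Longrightarrow\quad\G\ge g-K\eps^2\ \text{ on }J_0 .
\end{equation}
Indeed, let $q\in J_0$. For $p\in\mathcal B\setminus J$ we have $(\Lambda+U)(p)\ge0\ge g-\beta(p-q)^2$. So the profit from a purchase at any $p\in\mathcal B$ is at most $S(p)+\beta(p-q)^2-g$. Lemma \ref{lem:delay} and $\bar S\ge S$ give \eqref{eq:obs}.

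Next, we show that the option to explore before purchase turns a marginal rent into a rent:
\begin{equation}\label{eq:rent}
p\in\mathcal B\cap J,\quad s(p)\ge s_\eps\quad\Longrightarrow\quad U(p)\ge(1-o(1))\,\gamma(p)s_\eps^2 .
\end{equation}
Let $u:=U(p)=v(p)$. We may assume that $u\le\gamma(p)s_\eps^2$. Put $d:=2\gamma(p)s_\eps$ and take $\delta\in(0,d)$. Let $C_+$ be the maximum of $\bar C$, and $\Sigma_-$ the minimum of $\Sigma$, on $[p-d,p+d]$. Starting from $p$, the DM can explore until her belief leaves $(p-d,p+\delta)$, and buy $B$ only at the upper end. That end is reached with probability $d/(d+\delta)$, and the mean exit time is at most $d\delta/\Sigma_-$. By \eqref{eq:sub},
\[
u\ge\frac{d}{d+\delta}(u+s_\eps\delta)-\big(C_++\rho(u+s_\eps\delta)\big)\frac{d\delta}{\Sigma_-}.
\]
Subtracting $u$, dividing by $\delta$ and letting $\delta\downarrow0$, we obtain
\[
u\ge s_\eps d-d^2\,\frac{C_++\rho u}{\Sigma_-}=(1-o(1))\,\gamma(p)s_\eps^2 .
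\]
This proves \eqref{eq:rent}. Together with \eqref{eq:front} and \eqref{eq:obs}, it gives \eqref{eq:low1}.

For \eqref{eq:low2}, suppose first that some $p\in\mathcal B\cap J$ has $\Lambda(p)\le g_\eps$. Then \eqref{eq:sub} and \eqref{eq:G} give $\G(q)\ge v(q)\ge s_\eps(q-p)^+$ for every $q$. If there is no such $p$, then \eqref{eq:obs} applies with $g=g_\eps$, and $\G\ge0$ outside $J_0$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
By Corollary \ref{cor}, every contract satisfies \eqref{eq:front} with $g_\eps=\eps^kL^3$ and $s_\eps=(1-o(1))k\eps L/I$. In case i), apply \eqref{eq:low1} with $k=2$, and then shrink $J$ to $q$. In case ii), for any $\eta>0$ we can choose the intervals so that $\nu(J_0)>0$ and $\max J\le\ql+\eta$. Apply \eqref{eq:low2} with $k=1$, and then let $\eta\downarrow0$.
\end{proof}

\subsection{Construction of the trial contract}
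Let $W_t(p)$ be the DM's optimal continuation value in a trial contract, at billing date $t$ and belief $p$. A return between billing dates saves nothing, so it is optimal to return at the first billing date $\xi$ with $W_t(p_t)=0$. The resulting plans form a contract, since a false report only produces another randomized return time. Its value is $U=W_0-\phi$.

\begin{proposition}\label{prop:trial}
Let $T=\lceil kL/I\rceil$ with $k\in\{1,2\}$. There is a trial contract of length $T$ such that, for all $p\in(0,1)$,
\begin{equation}\label{eq:trial}
|W_0(p)-\eps Tp|\le K\eps\qquad\text{and}\qquad\Lambda(p)\le K\eps^k .
\end{equation}
\end{proposition}

\begin{proof}
\emph{The charges.} The function $W_T$ is determined by the charges after the trial, and $W_T(p)\le\eps p$. With $b$ from Lemma \ref{lem:eff} iii), define backwards, for billing dates $t<T$,
\[
\widehat W_t(p):=\omega p+(1-\omega)\,\E_p[W_{t+\Delta}(p_\Delta)],\qquad f_t:=\widehat W_t(b),\qquad W_t=(\widehat W_t-f_t)^+ .
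\]
By induction, the charges are non-negative. The expectation above is a supremum, over return rules, of affine functions of $p$. It is non-negative and vanishes at $0$, so it is non-decreasing. Thus $\widehat W_t$ is strictly increasing, and during the trial the DM returns exactly when $p_t\le b$.

\emph{Their size.} Fix $d>0$ with $\PP_0(\inf_{t\le1}X_t>-d)\ge1/2$. Let $p\le K\eps$ be the belief whose odds are $e^d$ times those of $b$. Consider a DM with this belief at an integer date $i<T$. With probability at least $(1-p)/2$, she pays all the charges due in $[i,i+1)$. Her expected gain before trial charges is at most $\eps(T+1)p$, and $W_i(p)\ge0$. Hence the charges due in $[i,i+1)$ total at most $K\eps^2T$, and $\sum_{t<T}f_t\le K\eps^2L^2$. Since the DM can return at time $T$,
\[
p(1-e^{-\eps T})-K\eps^2L^2\le W_0(p)\le\eps(T+1)p,\qquad p\in[0,1].
\]
This gives the first estimate.

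\emph{The loss.} Since $1-\eps\ge\hat p$, we have $W_T\le S^\Delta$. So after the trial the DM still returns whenever $p_t\le b$. By \eqref{eq:test} with $\pi=1-\eps$ and $d=1$, she keeps $B$ whenever her odds exceed $2K_0$. Therefore $\xi\le\xi^p$, with equality outside the event
\[
E:=\big\{e^{X_t}\le2K_0(1-p)/p\ \text{ for some }t\ge T\big\}.
\]
The process $e^{-(1-r_*)X_t+It}$ is a positive $\PP_1$-martingale with mean one. Its maximal inequality gives
\begin{equation}\label{eq:E}
p\,\PP_1(E)\le p\,\big(2K_0(1-p)/p\big)^{1-r_*}e^{-IT}\le K\eps^k .
\end{equation}
An earlier return lowers the surplus only if $\vartheta=1$. Hence $\Lambda(p)\le\eps^2+p\,\PP_1(E)\le K\eps^k$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Use Proposition \ref{prop:trial} with $k=2$ in case i) and $k=1$ in case ii). Put $\bar s:=\eps T$, fix $\eta>0$, and choose the entry fee so that
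\[
U(\ql)=(1+\eta)\,\gamma(\ql)\,\bar s^2 .
\]
If $\ql=0$, this means $\phi=0$. By \eqref{eq:trial}, the convex function $U(p)-\bar sp$ has oscillation at most $K\eps$. Hence, for $q$ in a fixed compact subset of $(0,1)$,
\begin{equation}\label{eq:flat}
|U(p)-U(q)-\bar s(p-q)|\le K\eps|p-q|,\qquad p\in[0,1].
\end{equation}

\emph{The DM never chooses $A$ at the outset.} We claim that $\mathcal B$ contains a point of $[0,\ql]$. This is clear if $v(\ql)=U^+(\ql)$, and in particular if $\ql=0$. Otherwise, let $(q_-,q_+)$ be the component of $\{v>U^+\}$ that contains $\ql$. If $U(q_-)\ge0$, then $q_-\in\mathcal B$. Suppose instead that $U(q_-)<0$, so that $v(q_-)=0$. On the component, $v''\ge2\bar C/\Sigma=1/(2\gamma)$, and so $v'\ge0$. Since $v(q_+)=U(q_+)\le K\bar s$, the length $q_+-q_-$ tends to zero. As $v\ge U$ with equality at $q_+$, \eqref{eq:flat} gives $v'(q_+-)\le\bar s+K\eps$. Therefore
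\[
U(\ql)\le v(q_+)=\int_{q_-}^{q_+}v'\le\max_{[q_-,q_+]}\gamma\int_{q_-}^{q_+}2v'v''\le(1+o(1))\,\gamma(\ql)\,\bar s^2 ,
\]
a contradiction for small $\eps$. This proves the claim.

Let a DM with prior $q\ge\ql$ stop at the first entry time $\tau$ into $\{v=U^+\}$, with $q_\tau:=\lim_tq_t$ if $\tau=\infty$. By the claim and the monotonicity of $U$, we have $U(q_\tau)\ge0$. So it is optimal to buy $B$ upon stopping.

\emph{She explores only briefly.} Put $\delta:=\E^q[1-e^{-\rho\tau}]$ and $w:=\E^q[U(q_\tau)]-U(q)$. Since $\bar C\ge\rho\mu$, we have $U(q)\le v(q)\le U(q)+w-\mu\delta$. As $q_t$ is a bounded martingale, \eqref{eq:trial} gives
\[
\mu\delta\le w\le K\eps,\qquad\text{uniformly in }q\ge\ql .
\]
For a fixed $q$, more is true. We have
\[
\E^q[(q_\tau-q)^2]\le\E^q[(q_{\tau\wedge1}-q)^2]+\E^q[\mathbf 1_{\tau>1}]\le K\,\E^q[\tau\wedge1]\le K\delta .
\]
So \eqref{eq:flat} gives $\mu\delta\le w\le K\eps\sqrt\delta$, whence $\delta+w\le K\eps^2$.

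\emph{The shortfall.} Since $S$ is convex and $0\le S\le1$, we have $\E^q[e^{-\rho\tau}S(q_\tau)]\ge S(q)-\delta$. By \eqref{eq:G},
\[
\G(q)\le U(q)+(\bar S-S)(q)+\delta+w+\sup\Lambda .
\]
In case i), the last four terms are $O(\eps^2)$, so $\G(q)\le(1+\eta)\gamma(q)\bar s^2+K\eps^2$. Letting $\eta$ tend to zero slowly enough with $\eps$ gives the result. In case ii), $U(q)\le\bar s(q-\ql)+K\eps$, and the last three terms are $O(\eps)$ uniformly in $q$. The ratio $(\bar S-S)/(\eps L)$ is bounded by Lemma \ref{lem:eff} i), and tends to zero pointwise by Lemma \ref{lem:delay}. We conclude by dominated convergence.
\end{proof}

\begin{remark}
Part ii) also holds if the DM cannot explore before purchase. The same proofs apply with $\tau=0$, $v=U^+$ and $\bar S=S$, since \eqref{eq:low2} does not use \eqref{eq:rent}. This is the classical sequential screening problem with a L\'evy bandit.
\end{remark}

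\begin{remark}
In part ii), two prices suffice. Bill at integer dates, so that $\omega=1-e^{-\eps}$, and charge $\eps\omega$ per period before $T=\lceil L/I\rceil$ and $(1-\eps)\omega$ afterwards. The first estimate in \eqref{eq:trial} follows as before. During the trial the DM keeps $B$ when $p_t>\eps$. With \eqref{eq:E}, this gives $p\,\PP_1(\xi<\infty)\le K\eps$. She returns once $p_t\le\omega/(T+1)$, where continuing has non-positive value. As $b\le K_1\eps$, \eqref{eq:tail} gives $\E_0[(\xi-\xi^p)^+]\le K\log L$. Thus $\sup\Lambda\le K\eps\log L=o(\eps L)$, which is all that the last proof needs.
\end{remark}

\textit{Discussion:} A trial of length $T$ loses good products with probability about $e^{-IT}$ and concedes the marginal rent $\eps T$. With a private prior, the marginal rent costs the seller at first order. With a known prior, it costs him only through the DM's option to explore first, whose value is quadratic. He then aims at errors of order $\eps^2$ instead of $\eps$, and the trial is twice as long.

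\section{Signals of Gaussian type}\label{sec:gauss}
In this section $Y$ is a Brownian motion with drift $\vartheta$, so that $\eps=\rho\widetilde\sigma^2$ and $I=1/8$.

\subsection{Comparison with constant exchange fees}
A purchase price and a constant exchange fee $R$, of either sign, give a net payment of the form $\Pi=\phi+\pi\alpha$, with $\pi=\mu-l-R$. The DM chooses when to return.

\begin{proposition}\label{prop:const}
For Gaussian signals and small $\eps$, every menu of purchase prices and constant exchange fees has $\int\G\,d\nu\ge\eps^{2/3}/K$ in case i) of Theorem \ref{thm:main}, and $\int\G\,d\nu\ge\eps^{1/2}/K$ in case ii).
\end{proposition}

\begin{proof}
Let $g_\eps$ be $\eps^{2/3}$ in case i) and $\eps^{1/2}$ in case ii). By Proposition \ref{prop:lower}, it suffices to verify \eqref{eq:front} with $s_\eps=\eps/(Kg_\eps)$. Let $p\in J$ have $\Lambda(p)\le g_\eps$. If $\pi\le0$ the DM never returns, and if $\pi\ge1$ she returns at once. In both cases the loss is bounded away from zero, so $0<\pi<1$.

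The DM then returns when $X$ first hits some level $-d\le0$ \cite[Section 4.2]{XZZ}. Let $\lambda>0$ solve $\lambda(1+\lambda)=2\eps$. Then $\E_0[\alpha]=1-e^{-\lambda d}$ and $\E_1[\alpha]=1-e^{-(1+\lambda)d}$. The surplus is at most $p(1-\hat p)\E_1[\alpha]$, so Lemma \ref{lem:eff} i) gives $e^{-(1+\lambda)d}\le Kg_\eps$. Hence $d>0$, $\E_1[\alpha]\ge1/2$ and, as $g_\eps^{-\lambda}$ is bounded, $e^{-d}\le Kg_\eps$. The level $d$ maximizes $p(1-\pi)\E_1[\alpha]-(1-p)\pi\E_0[\alpha]$, and the first-order condition is
\[
\frac{\pi}{1-\pi}=\frac{1+\lambda}{\lambda}\,\frac{p}{1-p}\,e^{-d}\le\frac{Kg_\eps}{\eps}.
\]
Therefore $s(p)=(1-\pi)\E_1[\alpha]+\pi\E_0[\alpha]\ge\eps/(Kg_\eps)$.
\end{proof}

In terms of $\widetilde\sigma$, the orders of the shortfall are as follows.
\[
\begin{array}{l|cc}
&\text{known prior}&\text{private prior}\\\hline
\text{constant fees (at least)}&\widetilde\sigma^{4/3}&\widetilde\sigma\\
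\text{trial contract, and optimum}&\widetilde\sigma^4\log^2(1/\widetilde\sigma)&\widetilde\sigma^2\log(1/\widetilde\sigma)
\end{array}
\]
Taking $\pi=\hat p$ in the first-order condition gives the efficient level $d=L+O(1)$. An efficient user therefore returns a bad product after a mean time $2L+O(1)$. The trials of Theorem \ref{thm:main}, of lengths about $8L$ and $16L$, are four and eight times as long.

\subsection{Comparison with the first-order approach}
Under $\PP_q$, the belief solves $dp_t=p_t(1-p_t)\,d\widetilde Z_t$ for a Brownian motion $\widetilde Z$. Its derivative in $q$, with $\widetilde Z$ held fixed, is the martingale $\Gamma$ given by $d\Gamma_t=(1-2p_t)\Gamma_t\,d\widetilde Z_t$ and $\Gamma_0=1$. The first-order approach \cite{PST,BS15} allows every return time $\xi$ and assigns to it the marginal rent
\[
\hat s(\xi):=\E_q\int_0^\xi\eps e^{-\eps t}\Gamma_t\,dt .
\]

\begin{proposition}\label{prop:foa}
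For Gaussian signals and fixed $q\in(0,1)$, there is a return time with loss at most $2\eps$ and $\hat s(\xi)\le(6+o(1))\eps L$. In contrast, every contract with $\Lambda(q)\le2\eps$ has $s(q)\ge(8-o(1))\eps L$.
\end{proposition}

\begin{proof}
The second assertion is Corollary \ref{cor}. For the first, let $\zeta:=\inf\{t:\Gamma_t\ge1/\eps\}$ and $\xi:=\xi^q\wedge\zeta$. Since $\PP_q(\zeta<\infty)\le\eps$, the loss is at most $\eps^2+\eps$. Let $\widehat\E$ denote expectation under the measure with density process $\Gamma$, and put $m_t:=\widehat\E[\zeta\wedge t]$. Then $\hat s(\xi)\le\eps\sup_tm_t$.

Let $y_t:=p_t(1-p_t)$. Under the new measure, It\^o's formula shows that $\log\Gamma$, $\log y$ and $y^{-1/2}$ have drifts
\[
\tfrac12-2y,\qquad\tfrac12-3y,\qquad y^{-1/2}\big(y-\tfrac18\big)\le\tfrac12,
\]
and that the first two have bounded volatility. Hence $6\log\Gamma_t-4\log y_t-t$ is a martingale, and $\widehat\E[y_{\zeta\wedge t}^{-1/2}]\le y_0^{-1/2}+m_t/2$. Optional stopping and Jensen's inequality give
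\[
m_t\le6L+4\,\widehat\E\big[\log(y_0/y_{\zeta\wedge t})\big]\le6L+8\log(1+m_t).
\]
Thus $\sup_tm_t\le(6+o(1))L$.
\end{proof}

\section{Conclusions and future research directions}\label{sec:concl}
We let the seller design the terms of a reversible purchase of a product with two quality levels. When post-purchase learning is fast and never conclusive, a trial period is asymptotically optimal among all standing offers. The length of the trial and the seller's shortfall depend on the post-purchase signal only through its Chernoff information. The constraints that determine them involve large misreports, and in the Gaussian case the first-order approach misses them.

Three questions are left open. The first is the optimal contract at a fixed speed of learning: Theorem \ref{thm:hidden} holds at every speed, but Theorem \ref{thm:main} is asymptotic. The second concerns signals with conclusive news, such as the Poisson signal of \cite[Section 4.1]{XZZ}, which Assumption \ref{ass} excludes. The third is the case of more than two quality levels, where Lemma \ref{lem:N} has no evident counterpart.

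\end{document}
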